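\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\linspan}{span}
\newcommand{\Cstab}{C_{\mathsf{stab}}}
\newcommand{\CP}{C_{\mathsf{P}}}

\begin{document}

\title{A short convergence proof for the $H_k$-GenEO Schwarz preconditioner
in the indefinite Helmholtz regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dolean, Fry, Graham and Langer stated a $k$-explicit GMRES estimate for the
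Dirichlet Helmholtz problem, preconditioned by two-level additive Schwarz with
the $H_k$-GenEO coarse space. We give a short proof for Lagrange elements on
sufficiently fine meshes, under their smallness condition on the subdomain size
and the inverse eigenvalue tolerance, and with a better rate. The proof covers
every $k\ge1/13$, which in their normalisation includes every indefinite problem.
It rests on the fact that, in this range, the smallness condition forces the
coarse space to be the whole finite element space. No duality argument,
indefinite spectral theory or field-of-values estimate is needed. For $k<1/13$
the same proof works under a local splitting condition, which is automatic when
the fine and coarse subdomains coincide. An example with $k=10^{-4}$ shows that
without some such condition the estimate, originally stated for all $k>0$, is
false.
\end{abstract}

\noindent
\textbf{MSC Classes:} \texttt{65N22, 65N55, 65F10}

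\section{Introduction}

We study a two-level preconditioner for finite element discretisations of
\begin{subequations}\label{eq:problem}
\begin{alignat}{2}
  -\diverg(A\nabla u)-k^2u &= f \qquad && \text{in }\Omega,\\
  u &= 0 && \text{on }\partial\Omega,
\end{alignat}
\end{subequations}
where $\Omega\subset\mathbb R^d$, $d=2,3$, is a Lipschitz polygon or polyhedron
and the positive definite coefficient $A$ may be rough. The preconditioner adds
Dirichlet solves on small subdomains, of diameter at most $H^f$, to a solve in a
coarse space $V_0$. In the $H_k$-GenEO method, $V_0$ is assembled from
eigenfunctions of the Helmholtz operator on larger subdomains. The smallest
eigenvalue left out is the tolerance $\tau$.

\bigskip\noindent
\textbf{Aim of the paper and earlier work.}
GenEO coarse spaces were introduced for positive definite problems by Spillane
et al.\ \cite{Spillane}. Bootland et al.\ \cite{Bootland} applied them to
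indefinite problems, following the Schwarz theory of Cai and Widlund
\cite{CaiWidlund}, and their conditions were relaxed in \cite{DFL}. These works
use positive semi-definite local eigenproblems. Dolean, Fry, Graham and Langer
\cite{DFGL} use indefinite ones, and their Theorem~3.1 asserts robust GMRES
convergence when
\begin{equation}\label{eq:rough}
  H^f\lesssim k^{-1}\qquad\text{and}\qquad(1+\Cstab)^2k^2\lesssim\tau,
\end{equation}
with $\Cstab$ the stability constant of \eqref{eq:problem}. Our aim is a simple
proof of that theorem.

The argument in \cite{DFGL} combines a spectral theory for indefinite pencils,
a stable decomposition, two duality arguments for the coarse problem, and bounds
on the field of values, which are inserted into the estimate of \cite{Elman}.
Two steps are not justified there. The proof of \cite[Lemma~3.3]{DFGL} treats an
oblique projector as an $L^2$ contraction, and that of \cite[Lemma~3.4]{DFGL}
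takes for granted that splitting from coarse to fine subdomains is stable.
The closest later work is by Chaumont-Frelet et al.\ \cite{CDFGL}. It proves a
related theorem for $k\ge k_0>0$, allowing a variable refractive index and
unrelated covers, under an inverse estimate and with a rate that depends on the
coefficient bounds. It too proceeds through an abstract theory of indefinite
eigenproblems and the field of values. We do not treat that variant, and we use
no result from either paper.

\bigskip\noindent
\textbf{The results of this paper.}
We work with Lagrange elements on sufficiently fine meshes and with the
normalisation of \cite{DFGL} (Assumption~\ref{ass:A}).
Theorem~\ref{thm:main} proves the estimate of \cite{DFGL}, under the same
explicit form of \eqref{eq:rough}, for all $k\ge1/13$. This includes every $k$
for which \eqref{eq:problem} is indefinite. For smaller $k$ we prove it under
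the splitting property just mentioned. We do not prove it for all $k>0$ without
restriction, because in that form it is false (Proposition~\ref{prop:counter}).

The proof has three ingredients.
\begin{itemize}
\item An elementwise inequality shows that a shift makes each local eigenproblem
positive definite, so that the ordinary spectral theorem applies.
\item The coarse space approximates \emph{every} finite element function with
relative error $O(\tau^{-1/2})$. A subspace that does so with relative error
less than one is the whole space. Hence either the coarse solve is exact, or
$\tau$ is bounded, in which case \eqref{eq:rough} makes $k$ small.
\item In both cases the preconditioned operator is close in norm to a sum of
orthogonal projections. A damped Richardson step is then a contraction, and
GMRES does at least as well.
\end{itemize}
The second point is the main simplification, and we have not seen it noted,
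although it can be read off from the approximation bound claimed in
\cite[Lemma~3.4]{DFGL}. The local spectral splitting follows \cite{Spillane}.
A shift also appears in \cite[Lemma~2.6]{DFGL}, where it serves only to obtain
invertibility. Comparing an indefinite method in norm with a definite one is a
known technique; see \cite{BKP,GP}.

\section{Background}

\subsection{The problem and its discretisation}

For an open set $D\subset\Omega$, let $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ be the
inner product and norm of $L^2(D)$, and put
\[
  b_D(u,v):=\int_D(A\nabla u\cdot\nabla v-k^2uv)\,\mathrm dx,\qquad
  (u,v)_{1,k,D}:=\int_D(A\nabla u\cdot\nabla v+k^2uv)\,\mathrm dx .
\]
The second form induces the norm $\|\cdot\|_{1,k,D}$. The subscript $D$ is
omitted when $D=\Omega$. All functions are real.

\begin{assumption}\label{ass:A}
The matrix $A(x)$ is symmetric and measurable in $x$, with
$|\xi|^2\le A(x)\xi\cdot\xi\le a_{\max}|\xi|^2$ for all $\xi\in\mathbb R^d$,
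and $\Omega$ has diameter at most $1$.
\end{assumption}

\begin{assumption}\label{ass:stab}
For each $f\in L^2(\Omega)$ exactly one $u\in H^1_0(\Omega)$ satisfies
$b(u,v)=(f,v)$ for all $v\in H^1_0(\Omega)$, and $\|u\|_{1,k}\le\Cstab\|f\|$.
\end{assumption}

The definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:b}
  b_D(u,v)=(u,v)_{1,k,D}-2k^2(u,v)_D,\qquad
  |b_D(u,v)|\le\|u\|_{1,k,D}\|v\|_{1,k,D}.
\end{equation}
If $v\in H^1_0(\Omega)$ vanishes outside a set of diameter at most $H$, then
Friedrichs' inequality \cite[Theorem~13.19]{Leoni} states that
\begin{equation}\label{eq:fried}
  \|v\|\le\tfrac{H}{\sqrt2}\|\nabla v\|\le\tfrac{H}{\sqrt2}\|v\|_{1,k}.
\end{equation}
In particular, $b$ can be indefinite only if $k>\sqrt2$.

Let $V^h\subset H^1_0(\Omega)$ be the Lagrange space of a fixed degree on a
shape-regular simplicial mesh of width $h$, with nodes $x_\ell$ and nodal basis
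$\{\phi_\ell\}$. (The conforming element is left unspecified in \cite{DFGL},
which works with nodal vectors; \cite{CDFGL} makes the same choice as we do.)
Let $\mathbf B$ and $\mathbf D_k$ be the matrices of $b$ and
$(\cdot,\cdot)_{1,k}$ in this basis, so that the Galerkin system is
$\mathbf B\mathbf u=\mathbf f$. The following fact is classical
\cite{SchatzWang}.

\begin{lemma}\label{lem:B}
The matrix $\mathbf B$ is invertible for all sufficiently small $h$.
\end{lemma}

\begin{proof}
Otherwise there are $u_h\in V^h$, with $h\to0$, such that $\|u_h\|=1$ and
$b(u_h,\cdot)=0$ on $V^h$. Then $\|u_h\|_{1,k}^2=2k^2$, so a subsequence
converges weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$ to some
$u\ne0$. Testing with interpolants of $v\in C_c^\infty(\Omega)$ gives
$b(u,v)=0$, contrary to Assumption~\ref{ass:stab}.
\end{proof}

If a polynomial $q$ of the given degree vanishes at a point of a closed element
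$K$, then
\begin{equation}\label{eq:poly}
  \|q\|_K\le h|K|^{1/2}\|\nabla q\|_{L^\infty(K)}\le\CP h\|\nabla q\|_K .
\end{equation}
By equivalence of norms on a reference simplex, $\CP$ depends only on $d$ and
the degree. We fix $h_1>0$ such that, for $h<h_1$,
\begin{equation}\label{eq:h1}
  \mathbf B\text{ is invertible}\qquad\text{and}\qquad
  \CP h\le\tfrac14\min\{1,k^{-1}\},
\end{equation}
and we assume $h<h_1$ from now on.

\subsection{Domain decomposition}

A subdomain is the interior of a union of elements. Extending it by one layer
means replacing it by the interior of the union of the sets $\supp\phi_\ell$
that meet it. The coarse subdomains $\Omega^c_1,\dots,\Omega^c_N$ arise from a
partition of $\Omega$ by one or more such extensions. Consequently each
$\overline{\Omega^c_i}$ is a union of supports of basis functions, and each
support lies in some $\overline{\Omega^c_i}$. Each coarse subdomain is in turn a
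union of overlapping fine subdomains,
$\Omega^c_i=\bigcup_{j=1}^{Q_i}\Omega^f_{i,j}$.

Let $H^f$ be the largest diameter of a fine subdomain, and let $\Lambda$ be the
largest number of fine subdomains sharing an element. At most $\Lambda$ coarse
subdomains share an element as well. So, with $D$ running through either cover,
\begin{equation}\label{eq:overlap}
  \sum_D\|v\|_{1,k,D}^2\le\Lambda\|v\|_{1,k}^2,\qquad
  \Bigl\|\sum_Dv_D\Bigr\|_{1,k}^2\le\Lambda\sum_D\|v_D\|_{1,k}^2
\end{equation}
for $v,v_D\in V^h$, provided that $v_D$ vanishes outside $D$.

Let $V^f_{i,j}$ consist of the functions in $V^h$ that vanish outside
$\Omega^f_{i,j}$. Given a coarse space $V_0\subset V^h$, the preconditioner is
\[
  \mathbf M_{AS,2}^{-1}:=\sum_U\mathbf E_U
  (\mathbf E_U^T\mathbf B\mathbf E_U)^{-1}\mathbf E_U^T ,
\]
where $U$ runs through $V_0$ and all the $V^f_{i,j}$, and the columns of
$\mathbf E_U$ are the nodal vectors of a basis of $U$. For a subspace $U$ on
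which $b$ is non-degenerate, define $T_U,P_U\colon V^h\to U$ by
\[
  b(T_Uu,v)=b(u,v),\qquad (P_Uu,v)_{1,k}=(u,v)_{1,k}\qquad\text{for all }v\in U.
\]
We write $T_0,P_0$ when $U=V_0$ and $T_{i,j},P_{i,j}$ when $U=V^f_{i,j}$, and
we set
\[
  T:=T_0+\sum_{i,j}T_{i,j},\qquad P:=P_0+\sum_{i,j}P_{i,j}.
\]
The matrix of $T_U$ is
$\mathbf E_U(\mathbf E_U^T\mathbf B\mathbf E_U)^{-1}\mathbf E_U^T\mathbf B$.
Thus $\mathbf M_{AS,2}^{-1}\mathbf B$ is the matrix of $T$, and the
$\mathbf D_k$-norm of a nodal vector is the $\|\cdot\|_{1,k}$-norm of the
corresponding function.

\subsection[The Hk-GenEO coarse space]{The {\boldmath$H_k$}-GenEO coarse space}

Let $\widetilde V_i:=\{v|_{\Omega^c_i}:v\in V^h\}$. Let $\mu_\ell$ be the number
of indices $i$ with $\supp\phi_\ell\subset\overline{\Omega^c_i}$, so that
$1\le\mu_\ell\le\Lambda$. The operators
\[
  \Xi_i\colon\widetilde V_i\to V^h,\qquad
  \Xi_iw:=\sum_{\ell:\ \supp\phi_\ell\subset\overline{\Omega^c_i}}
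  \mu_\ell^{-1}w(x_\ell)\phi_\ell ,
\]
form a partition of unity: $v=\sum_i\Xi_i(v|_{\Omega^c_i})$ for $v\in V^h$.
With $b_i:=b_{\Omega^c_i}$ and $c_i(v,w):=(\Xi_iv,\Xi_iw)_{1,k}$, the local
eigenproblem of \cite{DFGL} asks for $p\in\widetilde V_i\setminus\{0\}$ and
$\lambda$ with
\begin{equation}\label{eq:evp}
  b_i(p,v)=\lambda\,c_i(p,v)\qquad\text{for all }v\in\widetilde V_i .
\end{equation}
Its indefiniteness can be removed by a shift.

\begin{lemma}[Shifted coercivity]\label{lem:shift}
Put $\sigma:=4\Lambda^2k^2$. Every $w\in\widetilde V_i$ satisfies
\begin{equation}\label{eq:shift}
  \tfrac34\|w\|_{1,k,\Omega^c_i}^2\le b_i(w,w)+\sigma c_i(w,w).
\end{equation}
\end{lemma}

\begin{proof}
For an element $K$ of $\Omega^c_i$, choose $\ell$ with
$K\subset\supp\phi_\ell\subset\overline{\Omega^c_i}$. The polynomial
$(w-\mu_\ell\Xi_iw)|_K$ vanishes at $x_\ell\in K$, so \eqref{eq:poly} gives
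\[
  \|w\|_K\le\CP h\|\nabla w\|_K+\Lambda\|\Xi_iw\|_K
  +\Lambda\CP h\|\nabla\Xi_iw\|_K .
\]
Take the $\ell^2$-norm over $K$, and use \eqref{eq:h1} together with
\eqref{eq:fried} for $\Xi_iw$ and $H=1$. Since $\frac1{\sqrt2}+\frac14<1$,
\[
  \|w\|_{\Omega^c_i}\le\tfrac1{4k}\|w\|_{1,k,\Omega^c_i}+\Lambda\|\Xi_iw\|_{1,k}.
\]
Hence $2k^2\|w\|_{\Omega^c_i}^2\le\frac14\|w\|_{1,k,\Omega^c_i}^2+\sigma c_i(w,w)$,
which is \eqref{eq:shift} by \eqref{eq:b}.
\end{proof}

Thus $b_i+\sigma c_i$ is an inner product on $\widetilde V_i$. By the spectral
theorem it has an orthonormal basis $\{p^i_\ell\}$ in which $c_i$, and therefore
also $b_i$, is diagonal. If $\theta_\ell:=c_i(p^i_\ell,p^i_\ell)\ge0$, then
$b_i(p^i_\ell,p^i_\ell)=1-\sigma\theta_\ell$. So the $p^i_\ell$ are the
eigenfunctions of \eqref{eq:evp}, with eigenvalues
$\lambda^i_\ell=\theta_\ell^{-1}-\sigma$, read as $+\infty$ if $\theta_\ell=0$.
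We number them so that $\lambda^i_1\le\lambda^i_2\le\cdots$.

\begin{definition}[Coarse space]
Choose integers $m_i\ge0$ with $0<\lambda^i_{m_i+1}<\infty$, and set
\[
  V_0:=\linspan\{\Xi_ip^i_\ell:1\le i\le N,\ \ell\le m_i\},\qquad
  \tau:=\min_i\lambda^i_{m_i+1},\qquad\Theta:=\tau^{-1}.
\]
The span of the discarded modes is $W_i:=\linspan\{p^i_\ell:\ell>m_i\}$.
\end{definition}

Taking the eigenfunctions orthogonal loses no generality, because Gram--Schmidt
within an eigenspace does not change $V_0$. Since both forms are diagonal,
\begin{equation}\label{eq:high}
  c_i(w,w)\le\Theta\,b_i(w,w)\qquad\text{for all }w\in W_i .
\end{equation}

The following splitting condition will be needed only for $k<1/13$.
\begin{itemize}
\item[(S)] For each $i$ and each $w\in W_i$ there are $z_j\in V^f_{i,j}$ with
$\Xi_iw=\sum_jz_j$ and $\sum_j\|z_j\|_{1,k}^2\le\Lambda\|\Xi_iw\|_{1,k}^2$.
\end{itemize}
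It holds trivially if all $Q_i=1$. It is a subdomain-wise form of the inequality
assumed at the start of the proof of \cite[Lemma~3.4]{DFGL}.

\section{The main result and two tools}

\begin{theorem}[GMRES convergence]\label{thm:main}
Let $k>0$, let Assumptions~\ref{ass:A} and~\ref{ass:stab} hold, and let $h<h_1$,
where $h_1$ from \eqref{eq:h1} is independent of the subdomains and of the
$m_i$. Put $C_0:=2+3\Lambda^4\Theta$ and suppose that
\begin{equation}\label{eq:s}
  s:=2\Lambda^2C_0\bigl(2k\Theta^{1/2}(1+\Cstab)+3kH^f\bigr)<1 .
\end{equation}
Suppose also that $k\ge1/13$ or that \textup{(S)} holds. Then
$\mathbf M_{AS,2}^{-1}$ is well defined, and the residuals of GMRES in the
$\mathbf D_k$-inner product, applied to
$\mathbf M_{AS,2}^{-1}\mathbf B\mathbf u=\mathbf M_{AS,2}^{-1}\mathbf f$, satisfy
\begin{equation}\label{eq:rate}
  \|\mathbf r^{(m)}\|_{\mathbf D_k}\le(1-\gamma_*)^m\|\mathbf r^{(0)}\|_{\mathbf D_k},
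  \qquad\gamma_*:=\frac{1-s}{2C_0(1+\Lambda)} .
\end{equation}
In particular, they satisfy the estimate of \cite[Theorem~3.1]{DFGL}:
\begin{equation}\label{eq:original}
  \|\mathbf r^{(m)}\|_{\mathbf D_k}^2\le(1-\gamma^2)^m\|\mathbf r^{(0)}\|_{\mathbf D_k}^2,
  \qquad\gamma:=\frac{1-s}{C_0(18+8\Lambda^3)} .
\end{equation}
Moreover, if $k\ge1/13$, then $V_0=V^h$.
\end{theorem}

\begin{corollary}
Let Assumptions~\ref{ass:A} and~\ref{ass:stab} hold, and let $k\ge1$ and $h<h_1$.
Suppose that $kH^f\le C$ and $(1+\Cstab)^2k^2\le C\tau$, where
$2\Lambda^2(2+3\Lambda^4C)(2\sqrt C+3C)<1$. Then \eqref{eq:rate} holds, and
$\gamma_*$ has a positive lower bound depending only on $\Lambda$ and $C$.
\end{corollary}

\begin{proof}
We have $\Theta\le C$, so $C_0\le2+3\Lambda^4C$ and
$s\le2\Lambda^2(2+3\Lambda^4C)(2\sqrt C+3C)$.
\end{proof}

\subsection{Approximation by the coarse space}

\begin{lemma}\label{lem:approx}
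Suppose that $\Lambda k\Theta^{1/2}\le\frac18$. For every $v\in V^h$ there are
$z_0\in V_0$ and $w_i\in W_i$ with $v=z_0+\sum_i\Xi_iw_i$ and
\begin{equation}\label{eq:approx}
  \|v-z_0\|_{1,k}^2\le\Lambda\sum_i\|\Xi_iw_i\|_{1,k}^2
  \le\tfrac32\Lambda^2\Theta\|v\|_{1,k}^2 .
\end{equation}
Consequently, either $V_0=V^h$ or $\frac32\Lambda^2\Theta\ge1$.
\end{lemma}

\begin{proof}
Expand $v|_{\Omega^c_i}$ in the basis $\{p^i_\ell\}$, and let $w_i$ be the part
with $\ell>m_i$. By the partition of unity, $z_0:=v-\sum_i\Xi_iw_i$ lies in
$V_0$. As $\sigma\Theta\le\frac1{16}$, inequalities \eqref{eq:shift} and
\eqref{eq:high} give
\[
  \|w_i\|_{1,k,\Omega^c_i}^2\le\tfrac43\cdot\tfrac{17}{16}\,b_i(w_i,w_i)
  \le\tfrac32\,b_i(w_i,w_i).
\]
The basis is $b_i$-orthogonal, so \eqref{eq:b} yields
\[
  b_i(w_i,w_i)^2=b_i(w_i,v)^2\le\tfrac32\,b_i(w_i,w_i)\|v\|_{1,k,\Omega^c_i}^2 .
\]
Therefore
$\|\Xi_iw_i\|_{1,k}^2\le\Theta\,b_i(w_i,w_i)\le\frac32\Theta\|v\|_{1,k,\Omega^c_i}^2$,
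and \eqref{eq:approx} follows from \eqref{eq:overlap}.

If $V_0\ne V^h$, take $v\ne0$ orthogonal to $V_0$ in $(\cdot,\cdot)_{1,k}$. Then
$\|v\|_{1,k}\le\|v-z_0\|_{1,k}$, and \eqref{eq:approx} gives
$\frac32\Lambda^2\Theta\ge1$.
\end{proof}

\subsection[Existence of TU and comparison with PU]{Existence of {\boldmath$T_U$} and comparison with {\boldmath$P_U$}}

\begin{lemma}\label{lem:compare}
Let $D\subset\Omega$ be open with diameter at most $H$, where $kH\le\frac18$.
Let $U\subset V^h$ be a subspace whose functions vanish outside $D$. Then $b$ is
positive definite on $U$, and
\[
  \|T_Uu-P_Uu\|_{1,k}\le\tfrac32kH\|u\|_{1,k,D}\qquad\text{for all }u\in V^h .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:b} and \eqref{eq:fried}, $b(y,y)\ge\frac{63}{64}\|y\|_{1,k}^2$ for
$y\in U$, so $T_U$ exists. Put $y:=T_Uu-P_Uu$ and $e:=u-P_Uu$. Since $e$ is
orthogonal to $U$ in $(\cdot,\cdot)_{1,k,D}$, we have
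$k\|e\|_D\le\|e\|_{1,k,D}\le\|u\|_{1,k,D}$ and
\[
  \tfrac{63}{64}\|y\|_{1,k}^2\le b(y,y)=b(e,y)=-2k^2(e,y)_D
  \le\sqrt2\,kH\|u\|_{1,k,D}\|y\|_{1,k}.
\]
Finally, $\frac{64}{63}\sqrt2<\frac32$.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Operator norms are those induced by $\|\cdot\|_{1,k}$. Since $C_0\ge2$,
condition \eqref{eq:s} implies $\Lambda k\Theta^{1/2}\le\frac18$ and
$kH^f\le\frac18$. So Lemma~\ref{lem:approx} applies, and
Lemma~\ref{lem:compare} applies on every fine subdomain.

\medskip\noindent
\textit{Step 1: the coarse solve.}
If $V_0=V^h$, then $T_0$ exists by \eqref{eq:h1}, and $T_0=P_0=I$.
Otherwise $\Lambda\Theta^{1/2}\ge\sqrt{2/3}$ by Lemma~\ref{lem:approx}. Then
$C_0\ge4$ and
\[
  1>s\ge16\Lambda k\Theta^{1/2}\ge16\sqrt{2/3}\,k>13k .
\]
This proves that $V_0=V^h$ whenever $k\ge1/13$. It also shows that, if
$V_0\ne V^h$, we may use Lemma~\ref{lem:compare} with $U=V_0$, $D=\Omega$ and
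$H=1$. So $T_0$ exists in this case too, and
$\|T_0-P_0\|\le\frac32k\le2\Lambda k\Theta^{1/2}$.

\medskip\noindent
\textit{Step 2: $T$ is close to $P$.}
By Lemma~\ref{lem:compare} the $T_{i,j}$ exist, and with \eqref{eq:overlap},
\[
  \Bigl\|\sum_{i,j}(T_{i,j}-P_{i,j})u\Bigr\|_{1,k}^2
  \le\Lambda\bigl(\tfrac32kH^f\bigr)^2\sum_{i,j}\|u\|_{1,k,\Omega^f_{i,j}}^2
  \le\bigl(\tfrac32\Lambda kH^f\bigr)^2\|u\|_{1,k}^2 .
\]
Adding the bound from Step~1, we find
\begin{equation}\label{eq:TP}
  \|T-P\|\le2\Lambda k\Theta^{1/2}+\tfrac32\Lambda kH^f\le\frac{s}{2C_0}.
\end{equation}

\noindent
\textit{Step 3: the spectrum of $P$ lies in $[1/(2C_0),\,1+\Lambda]$.}
The operator $P$ is self-adjoint in $(\cdot,\cdot)_{1,k}$, and
\[
  (Pu,u)_{1,k}=\|P_0u\|_{1,k}^2+\sum_{i,j}\|P_{i,j}u\|_{1,k}^2 .
\]
The upper bound follows from $\|P_{i,j}u\|_{1,k}\le\|u\|_{1,k,\Omega^f_{i,j}}$
and \eqref{eq:overlap}. If $V_0=V^h$, then $(Pu,u)_{1,k}\ge\|u\|_{1,k}^2$, which
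gives the lower bound.

If $V_0\ne V^h$, then $k<1/13$, so (S) holds and the classical argument
\cite[Chapter~2]{TW} applies. Lemma~\ref{lem:approx} and (S) give
$u=z_0+\sum_{i,j}z_{i,j}$, with $z_0\in V_0$, $z_{i,j}\in V^f_{i,j}$ and
\[
  \|z_0\|_{1,k}^2+\sum_{i,j}\|z_{i,j}\|_{1,k}^2
  \le\bigl(2+3\Lambda^2\Theta+\tfrac32\Lambda^2\Theta\bigr)\|u\|_{1,k}^2
  \le2C_0\|u\|_{1,k}^2 .
\]
The lower bound now follows from the Cauchy--Schwarz inequality:
\[
  \|u\|_{1,k}^2=(P_0u,z_0)_{1,k}+\sum_{i,j}(P_{i,j}u,z_{i,j})_{1,k}
  \le(Pu,u)_{1,k}^{1/2}(2C_0)^{1/2}\|u\|_{1,k}.
\]

\noindent
\textit{Step 4: GMRES.}
Let $\omega:=1/(1+\Lambda)$. By Step~3 and \eqref{eq:TP},
\[
  \|I-\omega T\|\le\|I-\omega P\|+\omega\|T-P\|
  \le1-\frac{\omega}{2C_0}+\frac{\omega s}{2C_0}=1-\gamma_* .
\]
GMRES minimises
$\|q(\mathbf M_{AS,2}^{-1}\mathbf B)\mathbf r^{(0)}\|_{\mathbf D_k}$ over the
polynomials $q$ of degree at most $m$ with $q(0)=1$. The choice
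$q(t)=(1-\omega t)^m$ proves \eqref{eq:rate}. Since $0<\gamma\le\gamma_*<1$, we
have $(1-\gamma_*)^2\le1-\gamma^2$, and \eqref{eq:original} follows.
\end{proof}

\begin{remark}
The size of $\Cstab$ was never used, so the theorem remains true with
$1+\Cstab$ replaced by $1$ in \eqref{eq:s}. The reason also limits the practical
meaning of the result: for an indefinite problem, \eqref{eq:s} makes the coarse
problem as large as the original one. The good performance reported in
\cite{CDFGL} for moderate tolerances and small coarse spaces is therefore not
explained by this theorem.
\end{remark}

\section{Failure of the estimate for very small wave-numbers}

This section is not needed for the proof above. It shows that the alternative
`$k\ge1/13$ or (S)' cannot simply be deleted. We do not claim that the value
$1/13$ is optimal.

\begin{proposition}\label{prop:counter}
Let $\Omega=(0,\frac12)^2$, $A=I$ and $k=10^{-4}$. There are shape-regular
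meshes with $h\to0$, and decompositions with $N=1$ and $Q_1=2$, for which
$s<\frac34$, but for which, once $h$ is small, \eqref{eq:original} fails for
$m=1$ and some initial guess.
\end{proposition}

\begin{proof}
Divide $\Omega$ into $2n\times2n$ equal squares, cut each along both diagonals,
and use linear elements. Take $\Omega^c_1=\Omega$ and $m_1=1$. The fine
subdomains are the one-layer extensions of the left and right halves of
$\Omega$. Then $\Lambda=2$, $H^f\le1$, $\Xi_1=I$ and $\dim V_0=1$.

By \eqref{eq:b} and \eqref{eq:fried}, $b(v,v)\ge(1-k^2)\|v\|_{1,k}^2$ on
$H^1_0(\Omega)$. Hence we can take $\Cstab=1$, and $\Theta\le2$, $C_0\le98$.
This gives $s\le784(4\sqrt2+3)k<\frac34$, so $\gamma$ is bounded below
independently of $h$. Also, $b$ is an inner product, and $T$ is a sum of three
$b$-orthogonal projections whose ranges span $V^h$. Its smallest eigenvalue
$\varepsilon$ is thus positive, and its largest eigenvalue $\beta$ lies in
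$[1,3]$.

We claim that $\varepsilon\to0$ as $h\to0$. If not, pass to a subsequence along
which $T^{-1}$ is uniformly bounded and a normalised generator of $V_0$
converges weakly in $H^1_0(\Omega)$, say to $p$. Given $u\in H^1_0(\Omega)$,
choose $u_h\in V^h$ with $u_h\to u$. In
\[
  u_h=T_0T^{-1}u_h+T_{1,1}T^{-1}u_h+T_{1,2}T^{-1}u_h
\]
all three terms are bounded in $H^1_0(\Omega)$. Taking weak limits along a
further subsequence gives $u=\alpha p+u_1+u_2$, where $\alpha\in\mathbb R$ and
each of $u_1,u_2\in H^1_0(\Omega)$ vanishes on one half of $\Omega$. So the
trace of every $u\in H^1_0(\Omega)$ on the dividing line is a multiple of the
trace of $p$, which is absurd.

Now let $\varepsilon<1$. Choose eigenfunctions $v,y$ of $T$ for $\varepsilon$
and $\beta$, with $\|v\|_{1,k}=\|y\|_{1,k}=1$ and $(v,y)_{1,k}\le0$. For
$r=v+ty$,
\[
  (Tr,r)_{1,k}=\varepsilon+t(\varepsilon+\beta)(v,y)_{1,k}+t^2\beta .
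\]
This is positive at $t=0$. Hence it either vanishes at some
$t\in(0,\sqrt\varepsilon\,]$, or lies in $(0,4\varepsilon]$ at
$t=\sqrt\varepsilon$, where $\|r\|_{1,k}\ge1-\sqrt\varepsilon$ and
$\|Tr\|_{1,k}\ge\sqrt\varepsilon-\varepsilon$. In both cases we obtain $r\ne0$
with
\[
  \delta:=\frac{|(Tr,r)_{1,k}|}{\|Tr\|_{1,k}\|r\|_{1,k}}
  \le\frac{4\sqrt\varepsilon}{(1-\sqrt\varepsilon)^2}.
\]
As $T$ is invertible, $r$ is the residual of some initial guess. One GMRES step
multiplies its squared norm by exactly $1-\delta^2$, and $\delta<\gamma$ for
small $h$.
\end{proof}

\end{document}
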